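# A short proof of the stable unboundedness condition for linear multi-criteria optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the multi-criteria problem $\max\{Cx : Ax\le b\}$, where $Ax<b$ has a solution. Kozeratska, Forbes, Goebel and Kresta proved that it lacks efficient points under all small perturbations of $(C,A,b)$ iff some $g$ satisfies $Cg>0$ and $Ag<0$. We derive this theorem from one elementary estimate and the Weierstrass theorem, without duality, separation or the theory of recession cones. The estimate shows that, when no such $g$ exists, a rank-one perturbation confines the relevant objective and constraint values to a simplex. Under the same assumption we give self-contained proofs of the conditions for unstable unboundedness and for stable and unstable solvability. The main argument also extends to mixed-integer problems with a strictly feasible mixed-integer point.

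*AMS classification:* 90C29; 90C31

*Keywords:* Multi-criteria optimization; Stable unboundedness; Perturbed cones

## 1. Notation

Throughout, $C\in\mathbb R^{L\times n}$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $N=L+m$. Inequalities between vectors, including strict ones, are componentwise. A slash denotes stacking, so that
$$B=C/(-A)\in\mathbb R^{N\times n}$$
consists of the rows of $C$ followed by those of $-A$. Its rank is $r(B)$ and its column space is $\operatorname{im}B$. The symbol $e$ is a column of ones of the appropriate length. For $d\in\mathbb R^N$ put
$$W(B,d)=\{z\in\operatorname{im}B: z\ge d\}.$$
This set is closed, being the intersection of a subspace with a translated orthant.

## 2. Introduction

A linear multi-criteria problem can be feasible and still have no efficient point. If its data are uncertain, one wants to know whether this failure survives small errors in the data. It need not, even with one criterion.

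**Example 1.** The problem $\max\{x_2: |x_1|\le 1\}$ has no solution, and no small change of the objective alone produces one. However, for $0<\tau<1$ the problem
$$\max\{(1-\tau/3)x_2:\ |x_1|+\tau x_2/3\le 1\}$$
has the solution $(0,3/\tau)$.

Kozeratska, Forbes, Goebel and Kresta [7], building on [11], answered the question for strictly feasible problems. Their main result [7, Theorem 24] says that the failure is stable exactly when the system $Cg>0$, $Ag<0$ is consistent. The purpose of this note is to simplify its proof. For a single criterion, related stability results are due to Robinson [10] and to Goberna and Todorov [5].

The difficult half is necessity, where an efficient point of a nearby problem has to be produced. The proof in [7] has three stages:

- an existence criterion for efficient points (Theorem 19 there), obtained from recession cones of polyhedra and of their linear images;
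- a perturbation of the objectives, controlled by inclusions between perturbed cones (Theorems 4, 6, 11 and 23);
- a further perturbation of the constraints (using Theorems 4 and 9).

Later treatments of existence, such as [3, Theorem 5] and [8, Proposition 3.2], rest on separation or linear programming duality. One could also prove necessity by taking multipliers from Gordan's theorem, perturbing the data to make them positive, and applying the existence theorem of linear programming. Each of these routes passes through an existence theorem on unbounded polyhedra.

The proof below removes that step and needs no multipliers. Objectives and constraints are treated as rows of one matrix $B$, and a small multiple of the mean row is subtracted from every row. It then suffices to maximize a linear function over a compact set of *values*.

The tools have earlier sources. The perturbation is formula (5) of [7] applied to $B$ instead of $C$, and it is akin to the cone dilations associated with Henig [6]. A perturbation of the stacked matrix already occurs in the regularization statements [7, Theorems 25 and 26]. Finding an efficient point by maximizing the sum of the criteria over a section, and using compact sections for existence, are classical devices [1,2,4]. What is added here is Lemma 1, an inhomogeneous counterpart of the inclusions in [7, Theorems 6 and 11], together with the observation that it replaces all three stages.

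Section 3 gives the definitions and Section 4 the estimate. The whole proof of the main theorem consists of Proposition 1, Lemma 1 and Section 5.1. The rest of Section 5 treats companion results and is not used in that proof.

## 3. Preliminaries

We study the problem
$$(C,X):\quad \max\{Cx: x\in X\},\qquad X=\{x\in\mathbb R^n: Ax\le b\}.$$
As in [7, Section 5], we assume unless stated otherwise that
$$Ax^0<b\quad\text{for some }x^0. \tag{1}$$
The point $x^0$ then remains strictly feasible for all nearby data.

A point $y$ *dominates* $x$ if $Cy\ge Cx$ and $Cy\ne Cx$. A point of $X$ is *efficient* if no point of $X$ dominates it.

**Definition 1.** A problem with $X\neq\emptyset$ is *solvable* if it has an efficient point, and *unbounded* otherwise.

**Definition 2.** An unbounded problem is *stable unbounded* if all data in some neighbourhood of $(C,A,b)$ define unbounded problems, and *unstable unbounded* otherwise. *Stable solvable* and *unstable solvable* problems are defined in the same way.

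The conditions will be expressed through the cones
$$K=\{g: Cg\ge0\},\qquad K_0=\{g:Cg=0\},\qquad K_1=\{g:Cg>0\},$$
$$G=\{g:Ag\le0\},\qquad G_1=\{g:Ag<0\}.$$
Thus $K\cap G=\{g:Bg\ge0\}$ and $K_1\cap G_1=\{g:Bg>0\}$.

Efficient points will be obtained from the following standard observation, which does not require (1).

**Proposition 1.** *Let $x^0\in X$, $d=(Cx^0)/(-b)$ and*
$$P=\{x:Bx\ge d\}=\{x\in X: Cx\ge Cx^0\}.$$

(i) *Every maximizer of $f(x)=e^\top Cx$ on $P$ is efficient.*

(ii) *If $W(B,d)$ is compact, then $(C,X)$ is solvable.*

**Proof.** A feasible point that dominates a point of $P$ lies in $P$ and has a larger value of $f$. This gives (i). For (ii), note that $W(B,d)=B(P)$ is nonempty and that $f(x)$ is the sum of the first $L$ components of $Bx$. This sum attains its maximum on the compact set $B(P)$, so (i) applies. □

## 4. Properties of the perturbation

Let $u=\frac1N e^\top B$ be the mean of the rows of $B$, and put
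$$B_\tau=B-\tau eu,\qquad\text{that is,}\qquad C_\tau=C-\tau eu,\quad A_\tau=A+\tau eu. \tag{2}$$
Write $X_\tau=\{x:A_\tau x\le b\}$. This is the perturbation used in Example 1. Adding the rows of $B_\tau$ gives
$$e^\top B_\tau x=N(1-\tau)\,ux. \tag{3}$$

The next lemma turns a lower bound on the components of $B_\tau x$ into an upper bound on their sum.

**Lemma 1.** *If $K_1\cap G_1=\emptyset$ and $0<\tau<1$, then $W(B_\tau,d)$ is compact for every $d\in\mathbb R^N$.*

**Proof.** Let $\rho=\max_i|d_i|$ and $z=B_\tau x\ge d$. Since $Bx>0$ is impossible, $(Bx)_i\le0$ for some $i$. For this index,
$$-\rho\le z_i=(Bx)_i-\tau ux\le-\tau ux .$$
Hence $ux\le\rho/\tau$, and (3) gives $e^\top z\le N(1-\tau)\rho/\tau$. The components of $z$ are bounded below and their sum is bounded above, so the closed set $W(B_\tau,d)$ is bounded. □

## 5. Unboundedness

### 5.1. Stable unboundedness

We can now prove the main theorem, [7, Theorem 24].

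**Theorem 1** (Condition of stable unboundedness). *Under (1), the problem $(C,X)$ is stable unbounded iff $K_1\cap G_1\ne\emptyset$.*

**Proof.** (*Necessity*) Suppose $K_1\cap G_1=\emptyset$. For all small $\tau>0$ we have $x^0\in X_\tau$ by (1). The problem $(C_\tau,X_\tau)$ is then solvable, by Lemma 1 with $d=(C_\tau x^0)/(-b)$ and Proposition 1(ii). Its data tend to $(C,A,b)$ as $\tau\to0$, so $(C,X)$ is not stable unbounded.

(*Sufficiency*) Let $Cg>0$ and $Ag<0$. These strict inequalities also hold for all nearby data. In each nearby problem, $tg$ is feasible for large $t$, and every feasible $x$ is dominated by the feasible point $x+g$. □

**Remark 1.** No rank condition is needed, because compactness is established for the values $B_\tau x$ and not for the points $x$. Moreover, (1) can be weakened to $X\ne\emptyset$. Sufficiency did not use (1). For necessity, take any $x^0\in X$ and keep it feasible by replacing $b$ with $b+\tau(ux^0)e$.

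### 5.2. Unstable unboundedness

To describe the unstable case one must also know when the unperturbed problem is unbounded. This is [7, Theorem 19]. For completeness we prove it by the familiar linear programming argument of enlarging the set of active constraints.

**Theorem 2** (Unboundedness condition). *A problem with $X\neq\emptyset$ is unbounded iff $(K\setminus K_0)\cap G\ne\emptyset$.*

**Proof.** (*Necessity*) Suppose that $Bg\ge0$ implies $Cg=0$. Take $d$, $P$ and $f$ from Proposition 1. It suffices to show that $f$ attains its maximum on $P$.

For $x\in P$ let $I(x)=\{i:(Bx)_i=d_i\}$. Call $x$ *terminal* if $f$ vanishes on the subspace
$$V(x)=\{g:(Bg)_i=0\text{ for all }i\in I(x)\}.$$
Two terminal points with the same set $I(x)$ differ by an element of $V(x)$. Hence $f$ takes only finitely many values on terminal points.

If $x$ is not terminal, choose $g\in V(x)$ with $f(g)>0$. Then $Cg\ne0$, so $Bg$ has a negative component, and there is a largest $t\ge 0$ with $x+tg\in P$. Passing to $x+tg$ strictly enlarges $I(x)$ and does not decrease $f$. After at most $N$ such steps we reach a terminal point. The largest terminal value is therefore the maximum of $f$ on $P$.

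(*Sufficiency*) If $g\in(K\setminus K_0)\cap G$, then every $x\in X$ is dominated by $x+g\in X$. □

Theorems 1 and 2 together give [7, Corollary 9].

**Corollary 1** (Condition of unstable unboundedness). *Under (1), the problem is unstable unbounded iff $K_1\cap G_1=\emptyset$ and $(K\setminus K_0)\cap G\ne\emptyset$.*

### 5.3. Stable and unstable solvability

The remaining two cases are those of [7, Corollaries 7 and 8].

**Theorem 3.** *Under (1), the problem is stable solvable iff $K\cap G=\{0\}$. It is unstable solvable iff $\{0\}\ne K\cap G\subseteq K_0$.*

**Proof.** By Theorem 2, the second assertion follows from the first.

(*Necessity*) If $0\ne g\in K\cap G$, then $(C+\varepsilon eg^\top)g>0$ for every $\varepsilon>0$, and $Ag\le0$. So $(C+\varepsilon eg^\top,X)$ is unbounded.

(*Sufficiency*) If $K\cap G=\{0\}$, the continuous function $\min_i(Bg)_i$ has a negative maximum on the unit sphere. It stays negative on the sphere after a small change of $B$, so the condition $K\cap G=\{0\}$ persists. Nearby problems are feasible by (1), and hence solvable by Theorem 2. □

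### 5.4. Regularization

When $B$ has full column rank, the family (2) moves an unstable problem into either stable class, according to the sign of $\tau$. This is a version of the regularization in [7, Theorems 25 and 26].

**Theorem 4.** *Assume (1) and $r(B)=n$, and let $(C,X)$ be unstable solvable or unstable unbounded. Then $(C_\tau,X_\tau)$ is stable unbounded for every $\tau<0$, and stable solvable for all sufficiently small $\tau>0$.*

**Proof.** By Theorem 3 there is $g\ne0$ with $Bg\ge0$. The rank condition gives $Bg\ne0$, so $ug>0$. For $\tau<0$ it follows that $B_\tau g>0$, and the sufficiency part of Theorem 1 applies.

By Theorem 1 we also have $K_1\cap G_1=\emptyset$. For $0<\tau<1$ the cone $W(B_\tau,0)$ is compact by Lemma 1, so it equals $\{0\}$. Thus $B_\tau h\ge0$ forces $B_\tau h=0$. Then $uh=0$ by (3), $Bh=0$ by (2), and finally $h=0$. For small $\tau$ condition (1) persists, and Theorem 3 applies. □

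### 5.5. Mixed-integer problems

Let $D=\mathbb Z^p\times\mathbb R^{n-p}$, and apply Definitions 1 and 2 to the feasible set $X\cap D$, with $D$ fixed. Theorem 2 fails in this setting, for the well-known reason that irrational data can prevent attainment (cf. [9]). For instance,
$$\max\{x_2-\sqrt2\,x_1:\ x_2-\sqrt2\,x_1\le0,\ x_1\ge1,\ x\in\mathbb Z^2\}$$
has the unattained supremum $0$, although $K\cap G\subseteq K_0$. Our proof of Theorem 1 does not use Theorem 2, and it carries over.

**Theorem 5.** *If (1) holds with $x^0\in D$, then $(C,X\cap D)$ is stable unbounded iff $K_1\cap G_1\neq\emptyset$.*

**Proof.** (*Necessity*) Suppose $K_1\cap G_1=\emptyset$. If $B=0$, then $x^0$ is efficient. Otherwise write $B=SQ$, where the columns of $S$ form a basis of $\operatorname{im}B$. Choose a rational matrix $Q'$ close to $Q$ and put $B'=SQ'$. Since $\operatorname{im}B'\subseteq\operatorname{im}B$ contains no positive vector, Lemma 1 applies to $B'$.

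We check that $B'_\tau(D)$ is closed for $0<\tau<1$. Split $Q'=(Q_1,Q_2)$ according to the integer and continuous variables. By rationality there is a matrix $R$ with $\ker R=\operatorname{im}Q_2$ such that $RQ_1$ has integer entries. Then
$$Q'(D)=\{y: Ry\in RQ_1\mathbb Z^p\}$$
is closed, as the preimage of a set of integer vectors. Its image under the injective linear map $(I-\frac{\tau}{N}ee^\top)S$ is $B'_\tau(D)$, which is therefore closed too.

For $Q'$ close to $Q$ and small $\tau>0$, the point $x^0$ is feasible for the data $(C'_\tau,A'_\tau,b)$ given by $B'_\tau$. With $d=(C'_\tau x^0)/(-b)$, the set $W(B'_\tau,d)\cap B'_\tau(D)$ is nonempty and compact. Choose $x\in D$ such that $B'_\tau x$ maximizes the sum of the first $L$ components on this set. A feasible point dominating $x$ would give an element of the same set with a larger sum, so $x$ is efficient. Thus there are solvable problems arbitrarily close to the given one.

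(*Sufficiency*) The nonempty open cone $K_1\cap G_1$ contains a rational vector, and hence an integer vector $g$. Repeat the sufficiency proof of Theorem 1 with this $g$ and integer $t$. □

## 6. Conclusions

For strictly feasible linear multi-criteria problems, the condition of stable unboundedness reduces to one estimate. If $Bg>0$ has no solution, subtracting a small multiple of the mean row from each row of $B$ makes the sections $W(B_\tau,d)$ compact, and the Weierstrass theorem supplies an efficient point. An existence criterion on unbounded polyhedra is used only for the companion results. Because the main argument avoids it, the condition also holds for mixed-integer problems with a strictly feasible mixed-integer point, where that criterion can fail.
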